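\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Passivity--based PI Control with a Perturbed Reference Globally Tracks
Every Locally Trackable Trajectory of a Dissipative Bilinear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking of a bounded trajectory of $\dot x=[A+\sum_iu_iB_i]x+d(t)$, where $A$ is
dissipative and the $B_i$ are skew for a common inner product. The trajectory and the bounded
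signal $d$ are known in advance. Cisneros et al.\ proved that a passivity--based PI tracks
globally under a rank condition. We replace that condition by uniform local asymptotic
controllability to the trajectory with bounded inputs. The linearization need not be
stabilizable. The PI is driven by a reference that differs from the desired one by an arbitrarily
small, vanishing amount. If the integrator has a leakage, or the input directions are
persistently excited, this reference is fixed beforehand, the controller is linear, and our
condition is necessary and sufficient for uniform global tracking. Otherwise the reference is
scheduled on line. For nonresonant periodic trajectories the condition reduces to an
observability test, and no input achieves global tracking when the test fails. The results are
applied to a bridge converter with an undamped input filter.
\end{abstract}

\section{Introduction}

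Averaged models of power converters are bilinear, and their switches route energy without
producing or consuming it. Cisneros et al.\ \cite{CIS} expressed this property by a linear matrix
inequality (LMI). They showed that it makes the incremental model passive along every bounded
trajectory, and they closed a PI loop around the passive output, extending the regulators of
\cite{SAN,JAY,HER} to tracking. Their main result gives convergence of the state under a rank
condition that must hold at every instant. They also point to detectability of the closed loop as
a weaker requirement.

Zare et al.\ \cite{ZAR} later replaced the rank condition by persistency of excitation, for a
proportional controller and with a further hypothesis on the zero dynamics or on the gain. For
constant references and positive definite dissipation, Zonetti et al.\ \cite{ZON} obtained
exponential stability and studied the effect of a leakage in the integrator. All these conditions
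are only sufficient. They ask that the error show up in the dissipated power while the plant
follows the desired trajectory. This fails in ordinary situations. For instance, the input filter
of an idle converter is disconnected from the load, so its oscillation cannot be damped to first
order. It can nevertheless be damped by drawing a little power.

The purpose of this paper is to find the exact condition. Under the LMI of \cite{CIS}, and with
the trajectory and the disturbance known in advance, we prove that a trajectory that can be
tracked \emph{locally} and uniformly by any bounded control can be tracked \emph{globally} by the
PI of \cite{CIS}, with any positive definite gains. It suffices to feed the PI with a slightly
perturbed reference that converges to the desired one. With an arbitrarily small leakage, or when
no input direction is idle, the controller remains linear and the converse holds
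(Proposition~\ref{p1}). A pure integrator is always allowed if the perturbation is scheduled on
line (Proposition~\ref{p2}). For periodic trajectories that satisfy a nonresonance condition,
solvability of the problem is decided by an observability test (Proposition~\ref{p3}). The general
construction of the perturbation uses compactness and gives no convergence rate. In our
application it is explicit.

Several ideas come from elsewhere. Working along a nearby, better behaved trajectory is Coron's
return method \cite{COR}; see also the generic loops of \cite{SON95}. Moving targets were combined
with Lyapunov feedback in \cite{MIR,BEA} to reach eigenstates of Schr\"odinger equations with
uncontrollable linearization. Our probing signals are built by the descending chain argument for
universal inputs \cite{SON79,SUS}, and uniformity in time is obtained from limiting equations
\cite{ART}. The main new ingredient is Lemma~\ref{l2}. It shows that no tracking error can remain
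hidden from all probing signals, even when the integrator adds an unknown constant to the input.

Section~2 states the problem and the condition. Section~3 contains the lemmas on the incremental
model, and Section~4 the controller and the main results. Periodic trajectories are treated in
Section~5 and the converter in Section~6. Section~7 concludes.

\section{Global Tracking Problem}

The plant is
\begin{equation}\label{sys}
\dot x=A_ux+d,\qquad A_u:=A+B(u),\qquad B(u):=\sum_{i=1}^mu_iB_i,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $d$ bounded and measurable. Inputs are measurable and locally
bounded. A pair $(x_\star,u_\star)$ is \emph{admissible} if it is bounded and satisfies
\eqref{sys}. Given such a pair, we look for a controller that keeps all signals bounded and gives
$x(t)-x_\star(t)\to0$ for all initial conditions. The signals $x_\star,u_\star,d$ are available
for the design. The LMI of \cite{CIS} is in force throughout the paper.

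\begin{assumption}\label{a1}
There is $P=P^\top>0$ such that $Q:=-\frac12(PA+A^\top P)\ge0$ and $PB_i+B_i^\top P=0$ for all $i$.
\end{assumption}

Let $\C(\xi)$ be the $m\times n$ matrix with rows $\xi^\top B_i^\top P$. The condition used in
\cite{CIS} is
\begin{equation}\label{rank}
\operatorname{rank}\begin{bmatrix}\C(x_\star(t))\\ Q^{1/2}\end{bmatrix}=n .
\end{equation}
We read it, as its use there requires, with the smallest singular value bounded away from zero.
Until Section~6 we work in the coordinates $P^{1/2}x$. Thus $P=I$, the $B_i$ are skew,
$\C(\xi)\xi=0$ and $\C(\xi)^\top c=B(c)\xi$.

Our substitute for \eqref{rank} is a uniform local asymptotic controllability property.

\begin{definition}\label{d1}
The admissible pair $(x_\star,u_\star)$ is \emph{locally trackable with effort} $\rho\ge0$ if for
every $\eta>0$ there are $\delta,T>0$ with the following property. For all $t_0\ge0$ and
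$|x(t_0)-x_\star(t_0)|\le\delta$, some input with $|u-u_\star|\le\rho+\eta$ gives
\[
|x-x_\star|\le\eta\ \text{ on }[t_0,t_0+T],\qquad |x(t_0+T)-x_\star(t_0+T)|\le\delta/2 .
\]
It is \emph{locally trackable} if this holds for some $\rho$.
\end{definition}

\begin{remark}\label{r1}
Suppose that some controller makes $x_\star$ locally uniformly asymptotically stable with
uniformly bounded inputs. It may be dynamic, discontinuous or noncausal. The inputs it produces
verify Definition~\ref{d1}. In particular \eqref{rank} implies local trackability with effort $0$,
since by \eqref{pas} below the feedback $u=u_\star-\C(x_\star)x$ then makes $|x-x_\star|$ decay
exponentially. The same conclusion holds whenever a bounded linear feedback stabilizes the
linearization uniformly and exponentially.
\end{remark}

\section{Passivity and Observability of the Incremental Model}

Write $\Phi_u(t,s)$ for the transition matrix of $A_u$, and $f_u^{t,s}$ for the flow of
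\eqref{sys}, which is an invertible affine map. We have $\|\Phi_u(t,s)\|\le1$ for $t\ge s$. Let
$p$ and $q$ be solutions with inputs $u$ and $u'$. Then $e:=q-p$ satisfies
\begin{align}
\dot e&=A_{u'}e+B(u'-u)p,\label{inc}\\
\tfrac12\tfrac{d}{dt}|e|^2&=-e^\top Qe+(u'-u)^\top\C(p)q,\label{pas}\\
|e(t)|&\le|e(s)|+\int_s^t|B(u'-u)p|\,d\tau,\qquad t\ge s.\label{lip}
\end{align}
Identity \eqref{pas} is the passivity property of \cite[Lemma~1]{CIS}.

A subspace is called \emph{invariant} if it is invariant under $A$ and all the $B_i$. Let $\N$ be
the largest invariant subspace of $\ker Q$. It consists of the vectors $\xi$ with
$Q\Phi_u(t,0)\xi=0$ for all $t\ge0$ and all $u$. Since $A^\top=-A$ on $\N$, the subspace
$\M:=\N^\perp$ is also invariant. Hence \eqref{sys} splits into two subsystems with a common
input. We denote their states by $x^\N$ and $x^\M$. The flows on $\N$ are isometries.

Let $\Gamma_s$ be the group of isometries of $\N$ generated by the $\N$--components of the maps
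$(f_{u'}^{t,s})^{-1}f_u^{t,s}$, for all $t\ge s$ and all inputs $u,u'$. Write $U_\gamma$ for the
linear part of $\gamma\in\Gamma_s$. We say that $d$ is \emph{spreading} if
\[
\sup_{\gamma\in\Gamma_s}|\ip{\xi}{\gamma(0)}|=\infty
\qquad\text{for all }s\ge0\text{ and }\xi\in\N\setminus\{0\}.
\]
The point $0$ can be replaced by any other point of $\N$. The condition is void if $\N=\{0\}$.

\begin{lemma}\label{l1}
Let $(x_\star,u_\star)$ be locally trackable with effort $\rho$, and put $\tilde x:=x-x_\star$.
For all $\eta,r>0$ there is $T'>0$ such that, for all $t_0\ge0$ and $|\tilde x(t_0)|\le r$, some
input with $|u-u_\star|\le\rho+\eta$ gives
\[
|\tilde x(t)|\le|\tilde x(t_0)|+\eta\quad(t\ge t_0),\qquad
|\tilde x(t)|\le\eta\quad(t\ge t_0+T').
\]
Moreover, $d$ is spreading.
\end{lemma}

\begin{proof}
Take $\delta,T$ from Definition~\ref{d1}, and note that $\delta\le\eta$. Suppose
$|\tilde x(t_0)|>\delta$. Let $p(t_0)$ be the point at distance $\delta$ from $x_\star(t_0)$ on
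the segment to $x(t_0)$, and apply the input that the definition provides for $p(t_0)$. By
\eqref{lip}, $|x-p|\le|\tilde x(t_0)|-\delta$. So $|\tilde x|\le|\tilde x(t_0)|+\eta$ on
$[t_0,t_0+T]$, and $|\tilde x(t_0+T)|\le|\tilde x(t_0)|-\delta/2$. After at most
$\lceil2r/\delta\rceil$ such steps we have $|\tilde x|\le\delta$, and from then on we use $u_\star$.

In particular, any two points $\xi_1,\xi_2\in\N$ can be steered from time $s$ to within $\eta$ of
$x_\star(t)$ at a common time $t$. This gives $\gamma\in\Gamma_s$ with
$|\gamma(\xi_1)-\xi_2|\le2\eta$. The orbits of $\Gamma_s$ are therefore dense in $\N$, and $d$ is
spreading.
\end{proof}

When a PI loop dissipates nothing, its integrator adds a constant $c$ to the input. The next lemma
deals with this situation.

\begin{lemma}\label{l2}
Let $d$ be spreading, and fix $p_0,q_0\in\R^n$ and $c\in\R^m$. For an input $u$ put
$p(t):=f_u^{t,0}(p_0)$ and $q(t):=f_{u+c}^{t,0}(q_0)$. Suppose that
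\begin{equation}\label{sil}
Q(q-p)\equiv0\quad\text{and}\quad\C(p)q\equiv0\qquad\text{for every input }u.
\end{equation}
Then $q\equiv p$ and $B(c)p\equiv0$ for every input.
\end{lemma}

\begin{proof}
Put $D:=B(c)$ and $e:=q-p$. By \eqref{inc} and \eqref{pas},
\begin{equation}\label{ec}
\dot e=A_{u+c}e+Dp,\qquad |e|\equiv r:=|q_0-p_0|.
\end{equation}
It suffices to prove $r=0$.

\emph{Step 1: for some input, $e^\M(t)\to0$.}
Among all inputs $w$ on finite intervals $[0,\tau]$, $\tau>0$, choose one that minimizes the
dimension of the subspace $\{\xi\in\M:|\Phi_w(\tau,0)\xi|=|\xi|\}$. No continuation of $w$ shrinks
this subspace. Hence its image under $\Phi_w(\tau,0)$ lies in $\N\cap\M=\{0\}$, and
$\Phi_w(\tau,0)$ is a strict contraction on $\M$. Let $\bar u$ be the periodic input that
alternates $w$ and $w-c$. Both $A_{\bar u}$ and $A_{\bar u+c}$ are exponentially stable on $\M$.

We now adapt the isomorphism argument of realization theory. Let $\mathcal U$ be the space of
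pairs $(a,b)\in\M\times\M$ with $Q\Phi_u(t,0)a=Q\Phi_{u+c}(t,0)b$ for all $t\ge0$ and all $u$. It
is invariant under $(a,b)\mapsto(Aa,(A+D)b)$ and $(a,b)\mapsto(B_ia,B_ib)$. Since
$\N\cap\M=\{0\}$, it contains no nonzero pair of the form $(a,0)$ or $(0,b)$. So it is the graph
of an injective linear map $S$, defined on an invariant subspace, with
\begin{equation}\label{S}
SA=(A+D)S,\qquad SB_i=B_iS.
\end{equation}
Take two inputs on $[0,t]$ and continue them by a common input. Condition \eqref{sil} shows that
the difference of the two values of $(p^\M(t),q^\M(t))$ lies in $\mathcal U$. Let the two inputs
differ only by the $i$th unit vector on $[t-h,t]$, divide by $h$ and let $h\to0$. We obtain
\begin{equation}\label{needle}
B_iq^\M(t)=SB_ip^\M(t),\qquad t>0.
\end{equation}

From now on use $\bar u$, so that $p^\M$ and $q^\M$ are bounded. Let $\mathcal R$ be the smallest
invariant subspace that contains all limit points, as $t\to\infty$, of the functions $B_ip^\M$. It
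lies in the domain of $S$. We have $\operatorname{dist}(Dp^\M,\mathcal R)\to0$. Variation of
constants in \eqref{ec} then gives $\operatorname{dist}(e^\M,\mathcal R)\to0$. Hence the limit
points of $B_iq^\M$ lie in $\mathcal R$ too. By \eqref{S} and \eqref{needle},
$S\mathcal R\subset\mathcal R$, so $S$ is an automorphism of $\mathcal R$. On $\mathcal R$ we have
$S(AD)S^{-1}=AD+D^2$. Taking traces gives $\operatorname{tr}(D^2|_{\mathcal R})=0$, and since $D$
is skew, $D|_{\mathcal R}=0$. Therefore $D^2p^\M\to0$ and $|Dp^\M|^2=-\ip{D^2p^\M}{p^\M}\to0$. By
\eqref{ec}, $e^\M\to0$.

\emph{Step 2: $D|_\N=0$, and $e^\M\equiv0$ for every input.}
Let $\mathcal I(t)$ be the space of polynomials on $\R^{2n}$ of degree at most two that vanish at
$(p(t),q(t))$ for every input. Let $\V(t)$ be its zero set. Every $(a,b)\in\V(t)$ satisfies
$|b-a|=r$ and $\C(a)b=0$. For $t\ge s$, composition with
$F_u^{t,s}:=f_u^{t,s}\times f_{u+c}^{t,s}$ maps $\mathcal I(t)$ injectively into $\mathcal I(s)$.
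So $\dim\mathcal I(t)$ is nonincreasing, and it is constant from some time $s_0$ on. For
$t\ge s\ge s_0$ these injections are bijections, and thus $F_u^{t,s}\V(s)=\V(t)$.

Fix $s\ge s_0$ and $(a,b)\in\V(s)$. The maps $(F_{u'}^{t,s})^{-1}F_u^{t,s}$ preserve $\V(s)$.
Composing them, we find for each $\gamma\in\Gamma_s$ a point $(a_\gamma,b_\gamma)\in\V(s)$ with
$a_\gamma^\N=\gamma(a^\N)$. Let this point evolve for a time $\tau$ with $u=0$. The
$\N$--component of the difference of the two states becomes
\[
\big(\exp(\tau(A+D))-\exp(\tau A)\big)\gamma(a^\N)+O(1),
\]
where $O(1)$ is bounded independently of $\gamma$. This vector has norm at most $r$. Since $d$ is
spreading, $\exp(\tau(A+D))=\exp(\tau A)$ on $\N$ for all $\tau\ge0$. Hence $D|_\N=0$.

By \eqref{ec}, $|e^\N|$ is now constant, and so $|e^\M|$ is constant as well. Step~1 shows that
$e^\M(0)=0$. Thus $e^\M\equiv0$ for every input, and $(b-a)^\M=0$ on every $\V(t)$.

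\emph{Step 3: $r=0$.}
Keep $s$ and $(a,b)$ as above and put $\zeta:=b-a\in\N$. The two factors of $F_u^{t,s}$ now agree
on $\N$, so $b_\gamma-a_\gamma=U_\gamma\zeta$. The identity $\C(a_\gamma)b_\gamma=0$ reads
\begin{equation}\label{orth}
\ip{\gamma(a^\N)}{B_iU_\gamma\zeta}=0\qquad\text{for all }\gamma\in\Gamma_s\text{ and all }i.
\end{equation}
Let $\E\subset\N$ be the span of all the vectors $B_iU_\gamma\zeta$, with orthogonal projector
$\Pi_\E$. Suppose $\E\ne\{0\}$. Since $d$ is spreading, there are $\gamma_j\in\Gamma_s$ with
$\lambda_j:=|\Pi_\E\gamma_j(0)|\to\infty$. Along a subsequence, $\Pi_\E\gamma_j(0)/\lambda_j$
tends to a unit vector $\xi\in\E$, and $U_{\gamma_j}$ tends to some $U$. Apply \eqref{orth} to
$\gamma_j\gamma'$, divide by $\lambda_j$ and let $j\to\infty$. The second vector in \eqref{orth}
is bounded and lies in $\E$, so we get $\ip{\xi}{B_iUU_{\gamma'}\zeta}=0$ for every $\gamma'$. Now
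take $\gamma'=\gamma_l^{-1}\gamma$ and let $l\to\infty$. This gives
$\ip{\xi}{B_iU_\gamma\zeta}=0$ for all $\gamma$ and $i$, contradicting $\xi\in\E$. Hence
$B_i\zeta=0$ for all $i$.

Fix any input. We have shown that the corresponding $e(t)$ lies in $\N$ and satisfies
$B_ie(t)=0$ and $\dot e=Ae$ for $t\ge s_0$. Then every solution $x$ of \eqref{sys}, whatever its
input, satisfies $\frac{d}{dt}\ip{e}{x}=\ip{e}{d}$ for $t\ge s_0$. Consequently
$\ip{e(s_0)}{\gamma(0)}=0$ for all $\gamma\in\Gamma_{s_0}$. As $d$ is spreading, $e(s_0)=0$, and
$r=0$.
\end{proof}

We next pass from all inputs to a single small one. Fix $\beta\ge1$ with
$|B(v)x_\star(t)|\le\beta|v|$ for all $v$ and $t$. An \emph{$\eta$--probe} is a function
$v:[0,\tau]\to\R^m$, $\tau\ge1$, with $\|v\|_\infty<\eta$ and $\beta\|v\|_1<\eta$. By \eqref{lip},
the input $u_\star+v$ increases the distance to $x_\star$ by less than $\eta$. With $u=u_\star+v$
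and $p,q$ as in Lemma~\ref{l2}, define
\[
J_v(p_0,q_0,c):=\int_0^\tau\big(|Q(q-p)|^2+|\C(p)q|^2\big)\,dt .
\]
We will also use the excitation condition
\begin{equation}\label{pe}
\int_t^{t+T_0}\C(x_\star)\C(x_\star)^\top ds\ge\mu I_m\quad\text{for all }t\ge0
\text{ and some }T_0,\mu>0.
\end{equation}
It says that no input direction is idle. Unlike \eqref{rank} and the condition in \cite{ZAR}, it
concerns an $m\times m$ matrix and says nothing about observing the state.

\begin{lemma}\label{l3}
Let $d$ be spreading, and let $\mathcal K$ be a compact set of triples $(p_0,q_0,c)$. Suppose that
one of the following holds:
\begin{itemize}
\item[(a)] $q_0\ne p_0$ on $\mathcal K$;
\item[(b)] $(q_0-p_0,c)\ne0$ on $\mathcal K$, the pair $(x_\star,u_\star)$ is locally trackable,
and \eqref{pe} holds.
\end{itemize}
Then for every $\eta>0$ there is an $\eta$--probe $v$ with $J_v>0$ on $\mathcal K$.
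\end{lemma}

\begin{proof}
The equations for $p$ and $q$ are linear, with coefficients affine in $c$. So $J_v$ is real
analytic on $\R^{2n+m}$. The set $Z_v:=\mathcal K\cap\{J_v=0\}$ can only shrink when $v$ is
continued to a longer interval. By Frisch's theorem \cite{FRI}, the ring of germs of real analytic
functions along a closed Euclidean ball is Noetherian. Hence there is no infinite strictly
decreasing sequence of sets $Z_v$. We can therefore choose an $\eta$--probe $v$, on $[0,\tau]$,
such that $Z_{v'}=Z_v$ for every $\eta$--probe $v'$ that continues $v$.

Suppose $(p_0,q_0,c)\in Z_v$. Let $w$ be bounded on $(\tau,\tau']$, and continue $v$ by
$\lambda w$. For small $|\lambda|$ this is an $\eta$--probe, so $J$ vanishes at $(p_0,q_0,c)$. By
analyticity in $\lambda$ it also vanishes for $\lambda=1$. Thus Lemma~\ref{l2} applies with initial
time $\tau$ and gives $q(\tau)=p(\tau)$. By \eqref{pas}, $|q-p|$ is constant on $[0,\tau]$, so
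$q_0=p_0$. This is impossible in case (a).

Lemma~\ref{l2} also gives $B(c)p\equiv0$ after time $\tau$, for every input. In case (b), given
$\eta'>0$, Lemma~\ref{l1} provides an input with $|p-x_\star|\le\eta'$ for all large $t$. Then
$|\C(x_\star)^\top c|\le\|B(c)\|\eta'$ for all large $t$. Since $\eta'$ is arbitrary, \eqref{pe}
gives $c=0$, again a contradiction. So $Z_v$ is empty.
\end{proof}

\section{A PI Global Tracking Controller}

Given an admissible pair $(x_r,u_r)$, consider
\begin{equation}\label{pi}
y=\C(x_r)x,\qquad\dot z=-y-\sigma z,\qquad u=-K_py+K_iz+u_r,
\end{equation}
with symmetric gains $K_p,K_i>0$ and a leakage $\sigma\ge0$. For $\sigma=0$ and
$(x_r,u_r)=(x_\star,u_\star)$ this is the controller of \cite{CIS}. Put $e:=x-x_r$. As in
\cite{CIS}, identity \eqref{pas} gives
\begin{equation}\label{W}
W:=\tfrac12|e|^2+\tfrac12z^\top K_iz,\qquad
\dot W=-e^\top Qe-y^\top K_py-\sigma z^\top K_iz\le0 .
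\end{equation}
In particular all closed--loop signals are bounded.

\begin{assumption}\label{a2}
Either $\sigma>0$ or \eqref{pe} holds.
\end{assumption}

\begin{proposition}\label{p1}
Let Assumptions \ref{a1} and \ref{a2} hold, let $(x_\star,u_\star)$ be admissible, and let
$\rho\ge0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] The pair $(x_\star,u_\star)$ is locally trackable with effort $\rho$.
\item[(ii)] For every $\varepsilon>0$ there are admissible pairs $(x_r,u_r)$ on $[t_0,\infty)$,
one for each $t_0\ge0$, with
\[
x_r(t_0)=x_\star(t_0),\qquad|x_r-x_\star|\le\varepsilon,\qquad|u_r-u_\star|\le\rho+\varepsilon,
\]
and with the following property. For all $K_p,K_i>0$ and all $(x(t_0),z(t_0))$, the closed loop
\eqref{sys}, \eqref{pi} is bounded and
\[
x(t)-x_\star(t)\to0,\qquad z(t)\to0\qquad\text{as }t-t_0\to\infty .
\]
For fixed gains the convergence is uniform in $t_0$ and on bounded sets of initial conditions.
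\end{itemize}
\end{proposition}

The reference is assembled from \emph{cycles}. Each one consists of a probe followed by a return
towards $x_\star$.

\begin{lemma}\label{l4}
Let $(x_\star,u_\star)$ be locally trackable with effort $\rho$, and fix $\sigma\ge0$ and
$\eta\in(0,1]$. Let $\mathcal Z$ be a compact set of points $(e_0,z_0,K_p,K_i)$ with positive
definite gains. Suppose that $e_0\ne0$ on $\mathcal Z$, or that Assumption~\ref{a2} holds and
$(e_0,z_0)\ne0$ on $\mathcal Z$. Then there are $T,\kappa>0$ with the following property. For all
$s\ge0$ and $|x_r(s)-x_\star(s)|\le1$ there is an input $u_r$ on an interval $[s,s']$, with
$1\le s'-s\le T$, such that
\[
|u_r-u_\star|\le\rho+\eta,\qquad|x_r-x_\star|\le|x_r(s)-x_\star(s)|+2\eta,\qquad
|x_r(s')-x_\star(s')|\le\eta,
\]
and $W(s')\le W(s)-\kappa$ whenever $(e(s),z(s),K_p,K_i)\in\mathcal Z$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the closure of the set of shifts $(x_\star,u_\star,d)(s+\cdot)$, $s\ge0$. We use
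locally uniform convergence for the first component and weak$^*$ convergence in
$\mathcal L_\infty$ for the other two. Since $x_\star$ is bounded and Lipschitz, $\Omega$ is
compact and metrizable.

The plant, and the closed loop with state $(x_r,x,z)$, are affine in their external inputs and in
$d$. Their solutions obey a priori bounds on bounded intervals. Hence the solutions converge
locally uniformly when the initial data and the gains converge and the external signals converge
weak$^*$. This follows from the Arzel\`a--Ascoli theorem, passage to the limit in the integral
equation, and uniqueness. Consequently every $\omega\in\Omega$ is admissible for its own $d$.
Taking weak$^*$ limits of the inputs in Definition~\ref{d1} shows that $\omega$ is locally
trackable, so its $d$ is spreading by Lemma~\ref{l1}. It also inherits the bound $\beta$, and
\eqref{pe} if the latter holds.

Let $\mathcal K$ consist of the triples $(p_0,p_0+e_0,K_iz_0)$ with $|p_0|\le\|x_\star\|_\infty+1$,
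$(e_0,z_0,K_p,K_i)\in\mathcal Z$ and $\sigma z_0=0$. For each $\omega$, case (a) or (b) of
Lemma~\ref{l3} applies and provides an $\eta$--probe $v_\omega$. Generate $x_r$ from $p_0$ by
adding $v_\omega$ to the nominal input of $\omega$, and start the closed loop at a point of
$\mathcal Z$. Then $W$ drops strictly during the probe. Otherwise \eqref{W} would give
$Qe\equiv0$, $y\equiv0$ and $\sigma z\equiv0$. The plant input would be $u_r+K_iz_0$, and
$J_{v_\omega}$ would vanish at a point of $\mathcal K$.

For a fixed probe, the drop of $W$ is jointly continuous in $\omega$, $p_0$ and the point of
$\mathcal Z$. So the drop produced by $v_\omega$ has a positive lower bound on a neighbourhood of
$\omega$. Finitely many such neighbourhoods cover $\Omega$. This gives $\kappa$ and a finite list
of probes. At time $s$ use a probe whose neighbourhood contains the shift by $s$. Then apply
Lemma~\ref{l1}, with $r=2$, to $x_r$. The function $W$ does not increase during the return.
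\end{proof}

\begin{proof}[Proof of Proposition~\ref{p1}]
Assume (i), and let $\varepsilon\le1$ without loss of generality. Put
$\eta_k:=2^{-k-2}\varepsilon$, and for $k\ge1$ let
\[
\mathcal Z_k:=\{k^{-1}I\le K_p,K_i\le kI,\ \ k^{-1}\le W\le k\}.
\]
Lemma~\ref{l4} provides constants $T_k,\kappa_k$ and cycles, which we call cycles of level $k$.
Fix integers $N_k>k/\kappa_k$. Start from $x_r(t_0)=x_\star(t_0)$, and run $N_1$ cycles of level
$1$, then $N_2$ cycles of level $2$, and so on. Each cycle lasts at least one time unit, so this
defines $(x_r,u_r)$ on $[t_0,\infty)$. It does not depend on the gains or on the state of the
plant. A cycle of level $k$ starts within $\eta_{k-1}=2\eta_k$ of $x_\star$. Hence, at level $k$,
\begin{equation}\label{lev}
|x_r-x_\star|\le4\eta_k=2^{-k}\varepsilon,\qquad|u_r-u_\star|\le\rho+\eta_k .
\end{equation}

Let $k$ be so large that $W(t_0)\le k$ and the gains satisfy the bounds in $\mathcal Z_k$. Suppose
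that $W\ge1/k$ at the end of level $k$. Then each of the $N_k$ cycles started in $\mathcal Z_k$,
and $W$ dropped by more than $k$, which is impossible. So $W(t)<1/k$ for
$t-t_0\ge\sum_{j\le k}N_jT_j$. Together with \eqref{lev}, this proves (ii).

Conversely, assume (ii), and let $\eta>0$. Let $c_0$ bound $\|\C(\xi)\|$ for
$|\xi|\le\|x_\star\|_\infty+1$. Take $\varepsilon=\delta:=\min\{1,\eta/(2+c_0)\}$, $K_p=K_i=I$ and
$z(t_0)=0$. If $|x(t_0)-x_\star(t_0)|\le\delta$, then \eqref{W} gives $|e|,|z|\le\delta$. Thus
$|x-x_\star|\le2\delta\le\eta$ and $|u-u_\star|\le\rho+(2+c_0)\delta\le\rho+\eta$. Uniform
convergence provides the time $T$ of Definition~\ref{d1}.
\end{proof}

\begin{remark}
The controller in (ii) is linear and time--varying. It satisfies
$|x-x_\star|\le\sqrt{2W(t_0)}+\varepsilon$ at all times, and the one constructed above has
$\limsup_{t\to\infty}|u-u_\star|\le\rho$ by \eqref{lev}. So it needs no more asymptotic effort than
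the local controller of Remark~\ref{r1}. A solution that starts on $x_\star$ with $z=0$ follows
$x_r$, and may leave $x_\star$ by up to $\varepsilon$ before it returns.
\end{remark}

Assumption~\ref{a2} can be removed if the level is selected by feedback. By Remark~\ref{r1}, the
next result covers every trajectory that satisfies \eqref{rank}.

\begin{proposition}\label{p2}
Let Assumption~\ref{a1} hold and let $(x_\star,u_\star)$ be locally trackable. Take $\sigma=0$,
any $K_p,K_i>0$ and any $\varepsilon\in(0,1]$. There is a rule that generates an admissible pair
$(x_r,u_r)$ from the signals $x_\star,u_\star,d$ and the past values of $(x,z)$, with
$|x_r-x_\star|\le\varepsilon$, such that for all initial conditions the closed loop \eqref{sys},
\eqref{pi} is bounded and $x(t)-x_\star(t)\to0$.
\end{proposition}

\begin{proof}
Set $x_r(0)=x_\star(0)$ and keep $\eta_k=2^{-k-2}\varepsilon$. Define the cycles of level $k$ by
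Lemma~\ref{l4}, now with the given gains and $\mathcal Z_k:=\{|e|\ge\eta_k,\ W\le W(0)\}$. Put
$s_1=0$. At time $s_j$ let $k_j$ be the least $k\in\{1,\dots,j\}$ with $|e(s_j)|\ge\eta_k$, and
let $k_j=j$ if there is none. Start a cycle of level $k_j$. If $k_j>1$ and $|e|$ reaches
$\eta_{k_j-1}$ before the cycle ends, interrupt it. Let $s_{j+1}>s_j$ be the time at which it ends
or is interrupted.

An interruption lowers the level by one. So the cycles fall into finite runs with strictly
decreasing levels, each ending with a completed cycle. In particular $s_j\to\infty$. A run that
ends at level $k$ increases $|x_r-x_\star|$ by at most $2\sum_{l\ge k}\eta_l=4\eta_k$ and leaves it
at most $\eta_k$. Hence $|x_r-x_\star|\le5\eta_1\le\varepsilon$, and Lemma~\ref{l4} applies at
every step. The pair $(x_r,u_r)$ is bounded, and so is the closed loop.

We show by induction that each level is used finitely often. Suppose this holds for the levels
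below $k$. Then every sufficiently late cycle of level $k$ is completed, and it starts with
$|e|\ge\eta_k$. Each of them lowers $W$ by at least $\kappa_k$, so there are finitely many. It
follows that $k_j\to\infty$, and hence $x_r-x_\star\to0$. Finally, $|e|\le\eta_{k_j-1}$ on
$[s_j,s_{j+1}]$ when $k_j>1$, so $e\to0$.
\end{proof}

\section{A Test for Periodic Trajectories}

Let $x_\star$, $u_\star$ and $d$ have a common period $T_p$. We call the trajectory
\emph{nonresonant} if $\dot\nu=A_{u_\star}\nu$ has no nonzero $T_p$--periodic solution with
$\C(x_\star)\nu\equiv0$. This excludes only the value $1$ as an uncontrollable Floquet multiplier
of the linearization. Other uncontrollable multipliers on the unit circle are allowed.

\begin{proposition}\label{p3}
Let Assumption~\ref{a1} hold, and let $(x_\star,u_\star)$ be admissible and nonresonant, with
$x_\star,u_\star,d$ of period $T_p$. The following statements are equivalent.
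\begin{itemize}
\item[(a)] For every $x(0)$, some input gives $x(t)-x_\star(t)\to0$.
\item[(b)] No vector $\xi\ne0$ satisfies
\begin{equation}\label{obs}
\begin{bmatrix}\C(x_\star(t))\\ Q^{1/2}\end{bmatrix}\Phi_u(t,0)\xi=0
\qquad\text{for all }t\ge0\text{ and all inputs }u.
\end{equation}
\item[(c)] The pair $(x_\star,u_\star)$ is locally trackable with effort $0$.
\end{itemize}
\end{proposition}

\begin{proof}
Proposition~\ref{p2} shows that (c) implies (a). If $\xi\ne0$ satisfies \eqref{obs}, then by
\eqref{inc} the product $\ip{\Phi_u(t,0)\xi}{x-x_\star}$ is constant for every input. Starting
from $x(0)=x_\star(0)+\xi$ we get $|x-x_\star|\ge|\xi|$ at all times. So (a) implies (b). Assume
now (b).

\emph{Step 1: $d$ is spreading.}
Fix $s$ and take $x_\star^\N(s)$ as the origin of $\N$. Let $\E$ be the subspace of those
$\xi\in\N$ for which $\ip{\xi}{\gamma(0)}$ is bounded over $\Gamma_s$. It is invariant under every
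$U_\gamma$. In these coordinates $f_{u_\star}^{s+T_p,s}$ acts on $\N$ as an orthogonal map $O$.
Since $\Gamma_{s+T_p}=\Gamma_s$, we have $O^{-1}\Gamma_sO\subset\Gamma_s$, and so $O\E=\E$.

The group $\Gamma_s$ acts on $\E$ by the isometries $\xi\mapsto\Pi_\E\gamma(\xi)$, with bounded
orbits. The centre of the smallest ball containing an orbit is fixed. Thus the common fixed points
form a nonempty affine subspace, which $O$ maps into itself. Its point $\nu_0$ of least norm
satisfies $O\nu_0=\nu_0$. Also $|\Pi_\E\gamma(0)-\nu_0|=|\nu_0|$, that is,
\begin{equation}\label{sph}
2\ip{\nu_0}{\gamma(0)}=|\Pi_\E\gamma(0)|^2\qquad\text{for all }\gamma\in\Gamma_s.
\end{equation}
For $\gamma=(f_u^{t,s})^{-1}f_{u_\star}^{t,s}$ and $\xi\in\N$, equation \eqref{inc} gives
\begin{equation}\label{g0}
\ip{\xi}{\gamma(0)}=-\int_s^t(u-u_\star)^\top\C(x_\star)\Phi_u(\tau,s)\xi\,d\tau .
\end{equation}
Take $u=u_\star+\lambda w$. The right side of \eqref{sph} is $O(\lambda^2)$. As $w$ and $t$ are
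arbitrary, the first order terms give $\C(x_\star)\Phi_{u_\star}(\cdot,s)\nu_0\equiv0$. The
solution $\Phi_{u_\star}(\cdot,s)\nu_0$ is periodic, so $\nu_0=0$ by nonresonance.

Now \eqref{sph} shows that the integral in \eqref{g0} vanishes for all $\xi\in\E$, all $u$ and all
$t$. Let $u-u_\star$ be an arbitrary constant after time $t$, and differentiate from the right. We
get $\C(x_\star(t))\Phi_u(t,s)\xi=0$ for all $u$ and $t\ge s$. Since $\xi\in\N$, the vector
$\Phi_{u_\star}(kT_p,s)\xi$ satisfies \eqref{obs} for any integer $k$ with $kT_p\ge s$. By (b),
$\E=\{0\}$.

\emph{Step 2: a nearby periodic trajectory that contains a probe.}
Let $M:=\Phi_{u_\star}(T_p,0)$. Its powers are bounded. So along a subsequence $l\to\infty$ the
powers $M^l$ tend to a projector $\Pi$ that commutes with $M$. For $\xi,\theta\in\R^n$, let
$h(\xi,\theta)$ be the value of $x-x_\star$ at time $T_p$ when $x(0)=x_\star(0)+\xi$ and
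\[
u(t)=u_\star(t)+H(t)\theta,\qquad H(t):=\C(x_\star(t))\Phi_{u_\star}(T_p,t)^\top .
\]
The map $h$ is smooth and $h(0,0)=0$. Its Jacobian at the origin is $[M\ \ G]$, where
$G:=\int_0^{T_p}H^\top H\,dt$.

We claim that $[\Pi M-I\ \ \Pi G]$ is onto. Let $\nu_1^\top$ annihilate it. Then
$\nu_1^\top\Pi=\nu_1^\top$, and hence $M^\top\nu_1=\nu_1$ and $G\nu_1=0$. The function
$\nu(t):=\Phi_{u_\star}(T_p,t)^\top\nu_1$ therefore satisfies $\nu(0)=\nu(T_p)$,
$\C(x_\star)\nu\equiv0$ and $\dot\nu=-A_{u_\star}^\top\nu$. As
$\frac{d}{dt}|\nu|^2=2\nu^\top Q\nu\ge0$, we must have $Q\nu\equiv0$, and then
$\dot\nu=A_{u_\star}\nu$. Nonresonance gives $\nu_1=0$, which proves the claim. By the implicit
function theorem, for every matrix $X$ near $\Pi$ and every small vector $b$ the equation
\begin{equation}\label{fix}
Xh(\xi,\theta)+b=\xi
\end{equation}
has a solution $(\xi,\theta)$, which tends to zero as $(X,b)\to(\Pi,0)$.

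Apply Lemma~\ref{l3}(a) to the set $|p_0-x_\star(0)|\le1$, $|q_0-p_0|=1$, $c=0$, to obtain an
$\eta'$--probe $v$. For $c=0$ the function $J_v$ is a quadratic form in $q_0-p_0$, so it is
positive for all these $p_0$ and all $q_0\ne p_0$. Continue $v$ by zero up to a time $lT_p$. The
input $u_\star+v$ transforms $x-x_\star$ by an affine map $\xi\mapsto X\xi+b$. Variation of
constants gives $\|X-M^l\|+|b|=O(\eta')$, uniformly in $l$ and in the probe. Take $\eta'$ small,
then $l$ large in the above subsequence, and solve \eqref{fix}. One period with input
$u_\star+H\theta$, followed by $l$ periods with input $u_\star+v$, is then a closed orbit. Using
\eqref{lip}, we obtain for every $\delta\in(0,1]$ an admissible pair $(\hat x,\hat u)$ of period
$(l+1)T_p$ that contains the probe and satisfies $|\hat x-x_\star|,|\hat u-u_\star|\le\delta/4$.

\emph{Step 3: local trackability.}
Apply the feedback $u=\hat u-\C(\hat x)x$. By \eqref{pas}, $|x-\hat x|$ is nonincreasing. Since
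$J_v>0$, it drops strictly during each probe unless it is zero. By periodicity and compactness,
$x-\hat x\to0$ uniformly in the initial time and on bounded sets. Let
$|x(t_0)-x_\star(t_0)|\le\delta$. Then $|x-\hat x|\le2\delta$, so $|x-x_\star|\le3\delta$ and
$|u-u_\star|\le(1+2c_0)\delta$, with $c_0$ as in the proof of Proposition~\ref{p1}. After a time
independent of $t_0$ and $x(t_0)$ we have $|x-\hat x|\le\delta/4$, and thus
$|x-x_\star|\le\delta/2$. Taking $\delta$ small in terms of $\eta$ proves (c).
\end{proof}

\begin{remark}\label{r3}
Condition \eqref{rank} asks that the output matrix in \eqref{obs} reveal the error at each instant.
Condition (b) asks only that it do so at some time, under some input. It holds automatically when
$\N=\{0\}$. For constant $x_\star,u_\star,d$ it says that the matrices $\C(x_\star)Y$ and $QY$ have
no common nonzero null vector, where $Y$ runs over $I$ and the products of at most $n-1$ factors
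from $A,B_1,\dots,B_m$. In that case $T_p$ is free, and nonresonance holds for a suitable $T_p$ if
and only if $\ker A_{u_\star}\cap\ker\C(x_\star)=\{0\}$.
\end{remark}

\begin{remark}
Nonresonance cannot be dropped from Proposition~\ref{p3}. Take $\dot x_1=-x_1+ux_2$,
$\dot x_2=-ux_1$, with $x_\star=(0,1)$ and $u_\star=0$. Here $\N=\{0\}$, so (b) holds. But $|x|$
never increases, so (a) fails. Propositions \ref{p1} and \ref{p2} do not use nonresonance.
\end{remark}

\section{Application to a Bridge Converter with Undamped Input Filter}

\subsection{Model and Problem Formulation}

A constant source $E>0$ feeds a full bridge through a lossless $LC$ filter, and the bridge drives
an $RL$ load. The averaged model, with positive parameters, is
\begin{equation}\label{conv}
L_f\dot x_1=E-x_2,\qquad C_f\dot x_2=x_1-ux_3,\qquad L\dot x_3=-Rx_3+ux_2 .
\end{equation}
Here $x_1$ and $x_2$ are the filter current and voltage, and $x_3$ is the load current. As in
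\cite{CIS}, limits on $u$ are not modelled. Assumption~\ref{a1} holds with
\[
P=\operatorname{diag}(L_f,C_f,L),\qquad Q=\operatorname{diag}(0,0,R),\qquad
\C(x_\star)=[\,0\ \ -x_{3\star}\ \ x_{2\star}\,].
\]
The matrix in \eqref{rank} has a zero first column. So both \eqref{rank} and the excitation
condition of \cite{ZAR} fail for every trajectory.

At the standby point $x_\star=(0,E,0)$, $u_\star=0$, the conclusion of \cite{CIS} fails as well.
There $\C(x_\star)x=Ex_3$. If $x_3(0)=z(0)=0$, the unperturbed PI gives $u\equiv0$ for all gains,
and a filter oscillation persists forever. The linearization has the uncontrollable eigenvalues
$\pm j/\sqrt{L_fC_f}$, so it is not stabilizable.

On the other hand $\N=\{0\}$. Indeed, a vector $\xi\in\N$ has $\xi_3=0$. Invariance under $B_1$
gives $\xi_2=0$, and invariance under $A$ then gives $\xi_1=0$. A periodic solution of
$\dot\nu=A_{u_\star}\nu$ has $\nu_3\equiv0$. So it is a free oscillation of the filter with
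$u_\star\nu_2=0$ almost everywhere. Hence every periodic admissible pair whose input is not zero
almost everywhere is nonresonant. The standby point is nonresonant by Remark~\ref{r3}, since $A$
is invertible. In all these cases \eqref{pe} holds, because $x_{2\star}$ has mean value $E$. By
Propositions \ref{p3} and \ref{p1}, all these trajectories are tracked globally by a linear PI
with $\sigma=0$.

\subsection{Generation of References}

For the standby point a perturbation can be written down. Take any $a_0>0$, and put
$a(t):=a_0(1+t)^{-1/2}$ and $b:=a+L_fC_f\ddot a$. Define
\begin{equation}\label{ref}
\begin{gathered}
x_{1r}=a,\qquad x_{2r}=E-L_f\dot a,\qquad x_{3r}=\sqrt w,\qquad u_r=b/\sqrt w,\\
\tfrac L2\dot w=-Rw+b\,x_{2r},\qquad w(0)>0 .
\end{gathered}
\end{equation}
Substitution shows that $(x_r,u_r)$ solves \eqref{conv}. The forcing term $b\,x_{2r}$ lies between
two positive multiples of $(1+t)^{-1/2}$, and hence so does $w$. Therefore $x_r\to(0,E,0)$ and
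$u_r\to0$.

\subsection{The Controller}

The controller \eqref{pi} with $\sigma=0$ becomes
\begin{equation}\label{cpi}
y=x_{2r}x_3-x_{3r}x_2,\qquad\dot z=-y,\qquad u=-K_py+K_iz+u_r .
\end{equation}

\begin{proposition}
For all $K_p,K_i>0$ and all initial conditions, the solutions of \eqref{conv}--\eqref{cpi} are
bounded and satisfy $x\to(0,E,0)$ and $z\to0$.
\end{proposition}

\begin{proof}
Let $W=\frac12e^\top Pe+\frac12K_iz^2$. Boundedness follows from \eqref{W}. We have
$y=x_{2r}e_3-x_{3r}e_2$. The lower bound on $w=x_{3r}^2$ gives, for some $\kappa>0$,
\[
-\dot W=Re_3^2+K_py^2\ge\kappa(1+t)^{-1/2}(e_2^2+e_3^2).
\]
The weight is not integrable, so there are $t_j\to\infty$ with
$\int_{t_j}^{t_j+1}(e_2^2+e_3^2)\,dt\to0$. Since $(e,z)$ is bounded and Lipschitz, a subsequence
of $(e,z)(t_j+\cdot)$ converges uniformly on $[0,1]$. In the limit $e_2=e_3=0$ and $y=0$. With
$\tilde u:=-K_py+K_iz$, the error satisfies
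\[
C_f\dot e_2=e_1-ue_3-\tilde ux_{3r},\qquad L\dot e_3=-Re_3+ue_2+\tilde ux_{2r}.
\]
Passing to the limit in the integrated equations gives $e_1=0$ and $EK_iz=0$. So $W\to0$ along a
sequence of times, and $W\to0$ because $W$ is nonincreasing.
\end{proof}

\section{Conclusions}

Under the LMI of \cite{CIS}, every locally trackable trajectory is tracked globally by the
passivity--based PI, once its reference is given a small vanishing perturbation. With a leakage,
or under \eqref{pe}, the controller is linear, and local trackability is also necessary for
uniform convergence. For nonresonant periodic trajectories, the PI solves the global tracking
problem whenever any choice of inputs does.

The construction requires advance knowledge of the trajectory and of $d$, which in the periodic
case means knowledge of one period. We have not obtained convergence rates, an explicit
perturbation for general systems, or an algebraic test for resonant trajectories.

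\end{document}
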